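\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{\bf The Forster--Warmuth Oracle Inequality:\\
A Proof by Matching Cross Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Series methods estimate a regression function from $J$ basis functions, and
guarantees for the least squares fit usually depend on the size of those
functions. \citet{yang2023} showed that a leverage-corrected fit, the
Forster--Warmuth (FW) learner, has mean squared error at most $2\sigma^2J/n$
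plus the squared approximation error, whatever the basis. Their proof quotes a
theorem of \citet{fw2002}, which rests on a leave-one-out computation. We give
a self-contained proof in a few lines. The prediction error of the learner and
a least squares residual are, directly from their definitions, of the form
$Y-cu$ and $cY-u$. Their squares have the same cross term and can be compared
by inspection. No leave-one-out estimators, matrix update formulas or rank
conditions are needed. The argument also halves the constant in front of the
noise variance and improves the constants in the bound for counterfactual
regression.
\end{abstract}
{\it Keywords:} Series regression, Forster--Warmuth estimator, Oracle
inequality, Pseudo-outcome

\section{Introduction}

\subsection{Nonparametric regression}\label{sec:intro}
A basic task in statistics is to estimate $m^\star(x)=\E[Y|X=x]$ from $n$
independent observations without a parametric model. Series estimation does so
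by regressing $Y$ on the first $J$ members of a sequence of basis functions.
The standard analyses of the least squares fit restrict the supremum norm of the
basis relative to $n$ \citep{newey1997,belloni2015}. The main theorem of
\citet[Theorem 1]{yang2023} removes this restriction by replacing least squares
with the \emph{Forster--Warmuth Learner} (FW-Learner). If
$\E[Y^2|X]\le\sigma^2$, then its mean squared error exceeds the squared
approximation error of the basis by at most $2\sigma^2J/n$.

The proof in \citet{yang2023} is a reduction to Theorem 6.2 of \citet{fw2002},
which contains the difficulty. A short account of the Forster--Warmuth argument
is given by \citet[Appendix E]{vz2023}, and we take it as our point of
comparison. One draws $n+1$ observations and introduces the $n+1$ learners
obtained by deleting one observation at a time. Each of their predictions is
rewritten in terms of the least squares fitted value $\widehat Y_j$ and the
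leverage $h_j$ in the pooled sample. A leave-one-out decomposition of the excess
risk then leaves one to bound
\begin{equation}\label{eq:old}
\bigl\{(1-h_j)(\widehat Y_j-h_jY_j)-Y_j\bigr\}^2-(\widehat Y_j-Y_j)^2,
\end{equation}
which is of degree four in $h_j$, and to sum over $j$. \citet{mvz2021} observed
that this argument, first given for bounded responses, needs only a bounded
conditional second moment. They write the learner as a multiple of the least
squares prediction, a form linked to the original one by a rank-one update
formula, and they give a related leave-one-out proof for truncated least
squares. \citet{mvz2023} treat a ridge version of the learner, again by
leave-one-out analysis.

The contribution of this paper is a proof that avoids this computation. We
evaluate only the learner in the theorem, at one test point. Let $Y$ be the test
response, let $c$ be one minus the leverage of the test point, and let $u$ be
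the Vovk--Azoury--Warmuth prediction there \citep{vovk2001,aw2001}. The
FW-Learner has error $Y-cu$, pooled least squares has residual $cY-u$, and the
only algebra required is
\begin{equation}\label{eq:swap}
(Y-cu)^2-(cY-u)^2=(1-c^2)(Y^2-u^2).
\end{equation}
After this line the learner has left the argument, and what remains is to
average the squared residuals and the leverages of one least squares fit. The
plan of adjoining a test point, comparing with the pooled fit and summing
leverages is due to \citet{fw2002}, and \eqref{eq:swap} is the quantity
\eqref{eq:old} in other variables. The simplification lies in the choice of
variables. It removes the deleted-sample learners, the formula linking them to
the pooled fit, and the work of bounding \eqref{eq:old}.

\subsection{Counterfactual regression}
In missing data problems and in causal inference, the response of interest is
not seen on every unit. A common remedy is to regress an estimated
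\emph{pseudo-outcome} on the covariates; see, for example, \citet{kennedy2023}.
The error bounds of \citet{yang2023} for missing outcomes and for conditional
average treatment effects all come from their Corollary 1, which they prove by
a second appeal to \citet{fw2002}. We obtain that corollary from the full data
bound and the triangle inequality, with smaller constants. Their construction
of pseudo-outcomes from influence functions is a separate matter, which we do
not revisit.

\subsection{Organization and notation}
\paragraph{Organization.} Section~\ref{sec:full} defines the FW-Learner and
states the main theorem and a refinement. Section~\ref{sec:pseudo} treats
pseudo-outcomes, and Section~\ref{sec:discussion} concludes. Complete proofs are
in the supplement. They use nothing beyond elementary properties of orthogonal
projections and conditional expectations.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm and $A^\dagger$
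for the Moore--Penrose inverse of a matrix $A$. For a function $f$ that may
depend on the data, $\|f\|_2^2:=\E[f^2(X)]$, where $X$ is an independent draw of
the covariate and the expectation is over both $X$ and the data.

\section{Risk of the Forster--Warmuth Regression Estimator}

\subsection{Full data nonparametric regression}\label{sec:full}
Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of
$(X,Y)\in\mathcal X\times\mathbb R$. Fix a measure $\mu$ on $\mathcal X$ and a
sequence $\Psi=\{\phi_1,\phi_2,\ldots\}$ of functions in $L_2(\mu)$. Write
$\bar\phi_J=(\phi_1,\ldots,\phi_J)^\top$, let $\mathcal G_J$ be the linear span
of $\phi_1,\ldots,\phi_J$, and let
\[
E_J^\Psi(f):=\inf_{g\in\mathcal G_J}\|f-g\|_{L_2(\mu)}
\]
be the approximation error of $f$. With
\[
G_n(x):=\sum_{i=1}^n\bar\phi_J(X_i)\bar\phi_J^\top(X_i)
+\bar\phi_J(x)\bar\phi_J^\top(x),
\qquad
h_n(x):=\bar\phi_J^\top(x)G_n(x)^\dagger\bar\phi_J(x),
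\]
the FW-Learner is
\begin{equation}\label{eq:fw}
\widehat m_J(x):=\bigl(1-h_n(x)\bigr)\,\bar\phi_J^\top(x)G_n(x)^\dagger
\sum_{i=1}^n\bar\phi_J(X_i)Y_i .
\end{equation}
This is the estimator of \citet{yang2023}, with the inverse read as a
Moore--Penrose inverse so that it is defined for every sample and every $J$.
Inequalities \eqref{eq:main} and \eqref{eq:rate} below are the two assertions of
their Theorem 1.

\begin{thm}\label{thm:main}
Let $\sigma>0$ and assume that $\E[Y^2|X]\le\sigma^2$ almost surely. For all
$n,J\ge1$ and every $g\in\mathcal G_J$,
\begin{equation}\label{eq:oracle}
\|\widehat m_J-m^\star\|_2^2\le\frac{2\sigma^2J}{n+1}+\|g-m^\star\|_2^2 .
\end{equation}
In particular, if $X$ has a $\mu$-density bounded by $\kappa$, then
\begin{equation}\label{eq:main}
\|\widehat m_J-m^\star\|_2^2\le\frac{2\sigma^2J}{n}
+\kappa\bigl(E_J^\Psi(m^\star)\bigr)^2 .
\end{equation}
If in addition $E_k^\Psi(m^\star)\le\gamma_k$ for all $k\ge1$, where
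$\gamma_1\ge\gamma_2\ge\cdots$, then the choice
$J_n:=\min\{k\ge1:\gamma_k^2\le\sigma^2k/n\}$ gives
\begin{equation}\label{eq:rate}
\|\widehat m_{J_n}-m^\star\|_2^2\le(2+\kappa)\frac{\sigma^2J_n}{n}.
\end{equation}
\end{thm}

The proof is in Section~\ref{supp:main} of the supplement.

\begin{rem}
The identity \eqref{eq:swap} also explains the factor $1-h_n(x)$ in
\eqref{eq:fw}. In the notation of Section~\ref{sec:intro}, an arbitrary
prediction $p$ satisfies
\[
(Y-p)^2-(cY-u)^2=(1-c^2)Y^2+2(cu-p)Y+p^2-u^2 .
\]
Thus $p=cu$ is the only prediction whose loss relative to pooled least squares
does not depend on the sign of the unseen response. Balancing the two signs in
this way is in the spirit of the min-max derivation of Vovk's forecaster by
\citet{forster1999}.\hfill$\diamond$
\end{rem}

The constant $2\sigma^2$ charges the signal and the noise equally. Computing the
noise part of the residual sum of squares exactly shows that the noise need only
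be charged once. Let $v(x):=\operatorname{var}(Y|X=x)$.

\begin{prop}\label{prop:noise}
If $v(X)+2m^\star(X)^2\le s^2$ almost surely, then \eqref{eq:oracle} holds with
$s^2$ in place of $2\sigma^2$.
\end{prop}

This refinement is proved in Section~\ref{supp:other} and is not needed for
Theorem~\ref{thm:main}. The coefficient of $v$ cannot be lowered. Indeed, if
$J=1$, $\phi_1\equiv1$, $m^\star\equiv0$ and $v\equiv s^2$, then
$\widehat m_1=n(n+1)^{-2}\sum_{i=1}^nY_i$ has mean squared error
$s^2n^3/(n+1)^4$, whose ratio to the bound $s^2/(n+1)$ tends to one.

\subsection{Counterfactual regression with pseudo-outcomes}\label{sec:pseudo}
Now let $O_1,\ldots,O_n$ be independent copies of an observation $O$ that
includes the covariate $X$, and let $m^\star\in L_2(\mu)$ be the target
function. Partition $\{1,\ldots,n\}$ into nonempty sets $\mathcal I_1$ and
$\mathcal I_2$. The first part is used to build a pseudo-outcome map
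$\widehat f$, by any method. The estimator $\widehat m_J$ is then \eqref{eq:fw}
computed from the pairs $(X_i,\widehat f(O_i))$, $i\in\mathcal I_2$. Put
$H_f(x):=\E[\widehat f(O)|X=x,\widehat f\,]$, and write
$\|\cdot\|_{2|\widehat f}$ for the norm $\|\cdot\|_2$ computed conditionally on
$\widehat f$.

\begin{cor}\label{cor:pseudo}
If $\E[\widehat f^{\,2}(O)|X,\widehat f\,]\le\sigma^2$ almost surely and $X$ has
a $\mu$-density bounded by $\kappa$, then
\[
\|\widehat m_J-m^\star\|_{2|\widehat f}
\le\sqrt{\frac{2\sigma^2J}{|\mathcal I_2|}}
+\sqrt{\kappa}\,E_J^\Psi(m^\star)+2\,\|H_f-m^\star\|_{2|\widehat f}\,.
\]
\end{cor}

See Section~\ref{supp:other} for the proof. Corollary 1 of \citet{yang2023} is
this inequality with $\sqrt{2\kappa}$ and $\sqrt6$ in place of $\sqrt\kappa$ and
$2$, so it follows.

\section{Discussion}\label{sec:discussion}
This paper has reduced the risk bound for the FW-Learner to the identity
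\eqref{eq:swap} and one symmetry argument. Together they say that the prediction
risk of the learner is at most
\[
\frac{\E\bigl[\,|\mathbf Y-P\mathbf Y|^2+2\sigma^2\tr P\,\bigr]}{n+1},
\]
where $\mathbf Y=(Y_0,\ldots,Y_n)^\top$ and $P$ are the response vector and the
hat matrix of the sample with a test point $(X_0,Y_0)$ adjoined. This is the
expectation of the $C_p$ criterion of \citet{mallows1973}, with the second
moment bound $\sigma^2$ in the role of the noise variance.

The derivation of this intermediate bound does not use the fact that $P$ is a
projection. It applies unchanged to the prediction
$(1-P_{00})\sum_{i\ge1}P_{0i}Y_i$ for any matrix $P=P(X_0,\ldots,X_n)$ that has
diagonal entries in $[0,1]$ and whose rows and columns are permuted along with
the covariates. Examples are smoothing splines, Nadaraya--Watson smoothers with
nonnegative weights, and ridge regression, the case studied by \citet{mvz2023}.

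All of these bounds are in expectation. \citet{mvz2021} show that the excess
risk of the FW-Learner over the best linear predictor can be of constant order
with constant probability, so a high-probability analogue of \eqref{eq:oracle}
would require further assumptions or a different estimator.

\begin{thebibliography}{99}

\bibitem[Azoury and Warmuth(2001)]{aw2001}
K.~S. Azoury and M.~K. Warmuth.
Relative loss bounds for on-line density estimation with the exponential family
of distributions. \emph{Machine Learning}, 43:211--246, 2001.

\bibitem[Belloni et~al.(2015)]{belloni2015}
A.~Belloni, V.~Chernozhukov, D.~Chetverikov, and K.~Kato.
Some new asymptotic theory for least squares series: Pointwise and uniform
results. \emph{Journal of Econometrics}, 186:345--366, 2015.

\bibitem[Forster(1999)]{forster1999}
J.~Forster.
On relative loss bounds in generalized linear regression.
In \emph{Fundamentals of Computation Theory}, pages 269--280. Springer, 1999.

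\bibitem[Forster and Warmuth(2002)]{fw2002}
J.~Forster and M.~K. Warmuth.
Relative expected instantaneous loss bounds.
\emph{Journal of Computer and System Sciences}, 64:76--102, 2002.

\bibitem[Kennedy(2023)]{kennedy2023}
E.~H. Kennedy.
Towards optimal doubly robust estimation of heterogeneous causal effects.
\emph{Electronic Journal of Statistics}, 17:3008--3049, 2023.

\bibitem[Mallows(1973)]{mallows1973}
C.~L. Mallows.
Some comments on $C_p$. \emph{Technometrics}, 15:661--675, 1973.

\bibitem[Mourtada et~al.(2021)]{mvz2021}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy.
Distribution-free robust linear regression.
\emph{Mathematical Statistics and Learning}, 4:253--292, 2021.
arXiv:2102.12919.

\bibitem[Mourtada et~al.(2023)]{mvz2023}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy.
Local risk bounds for statistical aggregation. arXiv:2306.17151, 2023.

\bibitem[Newey(1997)]{newey1997}
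W.~K. Newey.
Convergence rates and asymptotic normality for series estimators.
\emph{Journal of Econometrics}, 79:147--168, 1997.

\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2023)]{vz2023}
T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy.
Suboptimality of constrained least squares and improvements via non-linear
predictors. \emph{Bernoulli}, 29:473--495, 2023. Appendix cited from
arXiv:2009.09304.

\bibitem[Vovk(2001)]{vovk2001}
V.~Vovk.
Competitive on-line statistics.
\emph{International Statistical Review}, 69:213--248, 2001.

\bibitem[Yang et~al.(2023)]{yang2023}
Y.~Yang, A.~K. Kuchibhotla, and E.~J. Tchetgen Tchetgen.
Forster--Warmuth counterfactual regression: A unified learning approach.
arXiv:2307.16798, 2023.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
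\begin{center}
\Large\bf Supplement to ``The Forster--Warmuth Oracle Inequality:
A Proof by Matching Cross Terms''
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{supp:main}

\begin{proof}
Let $(X_0,Y_0)$ be a further independent copy of $(X,Y)$. Let $\Phi$ be the
matrix with rows $\bar\phi_J^\top(X_i)$, $0\le i\le n$, and let
$P=\Phi(\Phi^\top\Phi)^\dagger\Phi^\top$ be the orthogonal projection onto its
column space. Write $\mathbf Y=(Y_0,\ldots,Y_n)^\top$ and
$\mathbf r=\mathbf Y-P\mathbf Y$.

Put $c=1-P_{00}\in[0,1]$ and $u=\sum_{i=1}^nP_{0i}Y_i$. Since
$G_n(X_0)=\Phi^\top\Phi$, the definitions of $\widehat m_J$ and $\mathbf r$ read
$\widehat m_J(X_0)=cu$ and $r_0=cY_0-u$. The squares of $Y_0-cu$ and $cY_0-u$
have the same cross term, and $0\le1-c^2\le2P_{00}$, so
\begin{equation}\label{eq:pointwise}
\bigl(Y_0-\widehat m_J(X_0)\bigr)^2-r_0^2=(1-c^2)(Y_0^2-u^2)\le2P_{00}Y_0^2 .
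\end{equation}
Taking expectations,
\begin{equation}\label{eq:average}
\begin{aligned}
\E\bigl[(Y_0-\widehat m_J(X_0))^2\bigr]
&\le\E\bigl[r_0^2+2\sigma^2P_{00}\bigr]
=\frac{\E\bigl[\,|\mathbf r|^2+2\sigma^2\tr P\,\bigr]}{n+1}\\
&\le\E\bigl[(Y_0-g(X_0))^2\bigr]+\frac{2\sigma^2J}{n+1}.
\end{aligned}
\end{equation}
The first inequality holds because $P$ is a function of the covariates and
$\E[Y_0^2|X_0,\ldots,X_n]\le\sigma^2$. The equality holds because permuting the
$n+1$ observations permutes the pairs $(r_i,P_{ii})$, which therefore have a
common law. The last inequality holds because $\tr P=\operatorname{rank}\Phi\le J$
and because $P\mathbf Y$ is the point of the column space nearest to
$\mathbf Y$, so that $|\mathbf r|^2\le\sum_{i=0}^n(Y_i-g(X_i))^2$.

Given $X_0$ and the training sample, $Y_0$ has mean $m^\star(X_0)$ and variance
$v(X_0)\le\sigma^2$. Hence
$\E[(Y_0-T)^2]=\E[v(X_0)]+\E[(T-m^\star(X_0))^2]$ for both
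$T=\widehat m_J(X_0)$ and $T=g(X_0)$. Subtracting $\E[v(X_0)]$ from
\eqref{eq:average} gives \eqref{eq:oracle}.

Under the density bound,
$\|g-m^\star\|_2^2\le\kappa\|g-m^\star\|_{L_2(\mu)}^2$, and the infimum over
$g\in\mathcal G_J$ gives \eqref{eq:main}. Finally,
$(E_{J_n}^\Psi(m^\star))^2\le\gamma_{J_n}^2\le\sigma^2J_n/n$ gives
\eqref{eq:rate}.
\end{proof}

\section{Proofs of Proposition~\ref{prop:noise} and
Corollary~\ref{cor:pseudo}}\label{supp:other}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Keep the notation of Section~\ref{supp:main}, and let
$\mathbf m=(m^\star(X_0),\ldots,m^\star(X_n))^\top$. Given the covariates, the
entries of $\mathbf Y-\mathbf m$ are independent and centered, with variances
$v(X_i)$. Since $|\mathbf r|^2=\mathbf Y^\top(I-P)\mathbf Y$,
\[
\E\bigl[\,|\mathbf r|^2\bigm|X_0,\ldots,X_n\bigr]
=|\mathbf m-P\mathbf m|^2+\sum_{i=0}^n(1-P_{ii})v(X_i).
\]
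The first term on the right is at most $\sum_{i=0}^n(m^\star(X_i)-g(X_i))^2$.
By symmetry,
\[
\E[r_0^2]\le\|g-m^\star\|_2^2+\E[(1-P_{00})v(X_0)].
\]
Insert this in the expectation of \eqref{eq:pointwise}, use
$\E[Y_0^2|X_0,\ldots,X_n]=v(X_0)+m^\star(X_0)^2$, and subtract $\E[v(X_0)]$ as
before. This yields
\[
\|\widehat m_J-m^\star\|_2^2-\|g-m^\star\|_2^2
\le\E\bigl[P_{00}\{v(X_0)+2m^\star(X_0)^2\}\bigr]
\le s^2\,\E[P_{00}]\le\frac{s^2J}{n+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pseudo}]
Given $\widehat f$, the pairs $(X_i,\widehat f(O_i))$, $i\in\mathcal I_2$, are
independent and identically distributed with regression function $H_f$. Apply
\eqref{eq:oracle} to them and take square roots. For every $g\in\mathcal G_J$,
the triangle inequality then gives
\begin{align*}
\|\widehat m_J-m^\star\|_{2|\widehat f}
&\le\|\widehat m_J-H_f\|_{2|\widehat f}+\|H_f-m^\star\|_{2|\widehat f}\\
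&\le\sqrt{2\sigma^2J/|\mathcal I_2|}+\|g-H_f\|_{2|\widehat f}
+\|H_f-m^\star\|_{2|\widehat f}\\
&\le\sqrt{2\sigma^2J/|\mathcal I_2|}+\|g-m^\star\|_2
+2\,\|H_f-m^\star\|_{2|\widehat f}\,.
\end{align*}
The infimum of $\|g-m^\star\|_2$ over $g\in\mathcal G_J$ is at most
$\sqrt\kappa\,E_J^\Psi(m^\star)$.
\end{proof}

\end{document}
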